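# Trading Driver Nodes for Cost in the Sufficient Control of Complex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ driver nodes can control $T=LM$ of the $N$ nodes of a linear network at cost $E\ge1$, with the norm of the system matrix and the control time held fixed. We ask how many drivers a randomized polynomial-time algorithm needs in order to control $T$ nodes if it may spend $N^{O(1)}E^{\gamma}$. For every fixed $\gamma\ge1$ and all large $L$, the worst-case answer over weighted directed networks is $\Theta\big(ML^{1/(\lfloor\gamma\rfloor+1)}\big)$. The lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Extra energy therefore lowers this order only at integer powers of the optimal cost. Under the same assumption we find the optimal cost exponent, again an integer, for explicit ranges of driver budgets and controlled fractions. For example, if $M$ drivers can control the whole network at cost $E$, the best exponent for controlling 51% of it with $M$ drivers is exactly 2. Finally, unless NP has randomized quasi-polynomial algorithms, the number of drivers for full control has no polylogarithmic approximation at any fixed power of the cost.

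## 1. Introduction

Structural controllability tells us how many inputs a network needs when energy is free [1, 2]. In practice energy is the main obstacle, since the cost can grow exponentially with the number of controlled nodes per driver [3, 4]. Costs are therefore compared on a logarithmic scale.

Li, Li, Gao, Li and Xiao [5] introduced *sufficient control*, in which any $T$ nodes may be controlled. Winning a majority is their first example. Their *minimum-cost sufficient control problem* is to choose $M$ drivers and $T$ controlled nodes with the least cost. They observed that it is NP-hard and proposed two heuristics, eLPGM and EDCP, without approximation guarantees.

When cost is ignored, driver selection is well understood: the best polynomial-time ratio for the number of drivers is $\Theta(\log N)$ unless P = NP [6]. Greedy guarantees also hold for submodular surrogates of the cost, such as the log-determinant of the Gramian [7, 8, 9]. Olshevsky [10] showed that the average energy itself lacks the required property, and asked what guarantee replaces $\log N$ for it. The bounds of [11] depend on submodularity ratios, and those of [12] need at least as many selections as the effective dimension. Strong hardness results are known for two other problems, reaching one prescribed state [13] and minimizing Kalman filtering error [14].

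We study the trade-off between drivers, controlled nodes and cost. Normalize the control time to 1, let $\|A\|\le1$, and suppose that $M$ drivers can control $T=LM$ nodes at cost $E\ge1$. Our results are the following.

- For every fixed integer $k\ge1$, a "Projected Leverage Sampling" (PLS) algorithm controls $T$ nodes with at most $(k+1)L^{1/(k+1)}M$ drivers at cost $N^{O(1)}E^k$ (Theorem 1 and Corollary 1).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for large $L$ one needs $\Omega(L^{1/(k+1)}M)$ drivers at every exponent $\gamma<k+1$ (Theorem 2).
- With $\beta M$ drivers, $\beta\ge1$, exponent $k$ suffices to miss at most a fraction $\varepsilon$ of the $T$ nodes if $\varepsilon>(1+\beta/k)^{-k}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no exponent below $k+1$ suffices if $\varepsilon<1/(1+\beta+\dots+\beta^k)$ (Theorem 3 and Corollary 2).
- For $T=N$, the case of Olshevsky's question, no ratio $2^{(\log N)^{1-\rho}}$ is attainable at any fixed exponent, unless NP has randomized quasi-polynomial algorithms (Theorem 4).

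Several tools come from elsewhere. One round of PLS follows the analysis of no-regret play in valid utility games [15, 16], and resembles Clarkson's reweighting [17]. Projecting between rounds is the idea of adaptive sampling [18]. A trade-off of the same form as ours occurs for streaming set cover [19]. Reductions from label cover to linear dependence go back to [20], and random sparsification of label cover is used in [21]. The main construction here is a cascade of $k$ such dependence problems, which raises the cost to the power $k+1$.

Section 2 relates the cost to eigenvalues and formulates the problem. Section 3 presents the algorithm, Section 4 proves the lower bounds, and Section 5 concludes. Longer proofs are in the appendices.

## 2. Spectral Description of the Control Cost

### 2.1. Control Cost

Consider $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ on $N\ge2$ nodes. The columns of $B$ are the coordinate vectors $e_i$ for $i$ in a driver set $S$. We take the control time to be $t_f=1$. The general case reduces to this by replacing $A$ with $t_fA$, which multiplies every cost by $t_f$. Put

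$$
W_i=\int_0^1e^{At}e_ie_i^{\mathrm T}e^{A^{\mathrm T}t}\,dt,\qquad W_S=\sum_{i\in S}W_i,\qquad \kappa=e^{2\|A\|}.
$$

Write $H[R]$ for the principal submatrix of $H$ on a node set $R$. The cost in [5] is the expected energy needed to bring the nodes of $R$ to zero from an initial state with identity covariance:

$$
J(S,R)=\operatorname{tr}\Big(W_S[R]^{-1}\,(e^Ae^{A^{\mathrm T}})[R]\Big).
$$

It is infinite if $W_S[R]$ is singular. We have $W_S\preceq\kappa I$ and

$$
\kappa^{-1}\operatorname{tr}W_S[R]^{-1}\le J(S,R)\le\kappa\operatorname{tr}W_S[R]^{-1}. \tag{1}
$$

Our results therefore also apply to the average energy $\operatorname{tr}W_S[R]^{-1}$.

**Lemma 1.** (a) If $J(S,R)\le E$, then $W_S$ has $|R|$ eigenvalues at least $1/(\kappa E)$.

(b) If an $N\times N$ matrix $H\succeq0$ has $d$ eigenvalues at least $\lambda>0$, one can find in polynomial time a set $R$ of size $d$ with $\operatorname{tr}H[R]^{-1}\le N^2/\lambda$.

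*Proof.* Part (a) follows from (1) and interlacing. For (b), we have $H\succeq\lambda VV^{\mathrm T}$, where $V$ has $d$ orthonormal columns. The algorithm of Avron and Boutsidis [22] selects $d$ rows of such a matrix with $\|V_R^{-1}\|_F^2\le d(N-d+1)$. ∎

### 2.2. Problem Formulation

An *instance* consists of a rational matrix $A$ with $\|A\|\le1$, integers $1\le M\le T\le N$, and a rational $E\ge1$. It is promised that $J(S^*,R^*)\le E$ for some $|S^*|\le M$ and $|R^*|=T$.

A *$(\beta,\varepsilon,\gamma)$-algorithm* is a randomized polynomial-time algorithm which, with probability at least $2/3$, returns $S,R$ such that

$$
|S|\le\beta M,\qquad |R|\ge(1-\varepsilon)T,\qquad J(S,R)\le N^{O(1)}E^\gamma .
$$

Thus $\gamma$ is an approximation ratio for the logarithm of the cost, up to an additive $O(\log N)$.

### 2.3. Label Cover

A label cover instance is a biregular bipartite graph on $X_0\cup Y_0$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies the edge $e=xy$, with $x\in X_0$, if $\pi_e(\sigma_x)=\sigma_y$. The *value* is the largest fraction of edges satisfied by one labeling.

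**Lemma 2** ([23, 24, 25]). There is an absolute constant $c_0$ with the following property. For $0<\delta\le1/2$, a 3SAT formula of size $\nu$ can be converted in time $\nu^{O(\log(1/\delta))}$ into a label cover instance with $|\Sigma|\le\delta^{-c_0}$. The value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.

**Remark 1.** For any integer $D\ge1$ we may assume $|X_0|=D|Y_0|\ge2$. Replace each left vertex by $2D|Y_0|$ clones, each right vertex by $2|X_0|$ clones, and each edge by all edges between the corresponding clones. Choosing one clone of each vertex at random shows that the value is unchanged.

## 3. Approximate Sufficient Control of Directed Networks

By Lemma 1 it suffices to find drivers whose Gramian has many large eigenvalues. We select them in $k$ batches. Each batch works on the directions that the earlier batches missed.

### 3.1. Selecting and Combining Batches of Drivers

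**Lemma 3.** Let $H_1,\dots,H_N\succeq0$ be $N\times N$ matrices and let $1\le m,M\le N$. Suppose that some sum of at most $M$ of them has $d$ eigenvalues at least 1. In expected polynomial time one can find at most $m$ of them whose sum has $\lceil md/(m+M)\rceil$ eigenvalues at least $1/(49N^4)$.

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $0<\lambda,\mu\le1$. Let $U$ be spanned by $u$ orthonormal eigenvectors of $W_S$ with eigenvalues at least $\lambda$, and let $P$ be the orthogonal projector onto $U^\perp$. If $PW_{S'}P$ has $u'$ eigenvalues at least $\mu$, then $W_{S\cup S'}$ has $u+u'$ eigenvalues at least $\lambda\mu/(5\kappa)$.

*Proof.* Let $U'\subseteq U^\perp$ be spanned by the top $u'$ eigenvectors of $PW_{S'}P$. Take $\xi=\xi_1+\xi_2\in U\oplus U'$ and put $q=\xi^{\mathrm T}W_{S\cup S'}\xi$. Then $q\ge\lambda\|\xi_1\|^2$, and

$$
\sqrt q\ge\|W_{S'}^{1/2}\xi\|\ge\sqrt\mu\,\|\xi_2\|-\sqrt\kappa\,\|\xi_1\|.
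$$

Hence $\|\xi_2\|^2\le4\kappa q/(\lambda\mu)$ and $\|\xi\|^2\le5\kappa q/(\lambda\mu)$. The min-max principle finishes the proof. ∎

### 3.2. Projected Leverage Sampling Algorithm

**Algorithm 1 (PLS).**

*Input:* $A,M,T,E$ and batch sizes $1\le m_1,\dots,m_k\le N$. At every step, $P$ denotes the projector onto the orthogonal complement of the top $u$ eigenvectors of the current $W_S$.

1. Set $S=\emptyset$ and $u=0$.
2. For $j=1,\dots,k$, apply Lemma 3 with $H_i=\kappa E\,PW_iP$, $d=T-u$ and $m=m_j$. Add the selected nodes to $S$, and increase $u$ by $\lceil md/(m+M)\rceil$.
3. *(Optional completion.)* Let $\Phi=\kappa\int_0^{1/\kappa}e^{At}dt$. Apply Lemma 1(b) to $\Phi^{\mathrm T}P\Phi$ with $d=T-u$. Add the selected nodes to $S$, and set $u=T$.
4. Apply Lemma 1(b) to $W_S$ with $d=u$ to obtain $R$. Return $S,R$.

**Theorem 1.** Let $A$ be any real matrix, and suppose that $M$ drivers can control $T$ nodes at cost at most $E$, where $E\ge1$. Put

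$$
\varepsilon=\prod_{j=1}^k\frac{M}{M+m_j}.
$$

Without step 3, PLS controls at least $(1-\varepsilon)T$ nodes with at most $\sum_jm_j$ drivers. With step 3, it controls $T$ nodes with at most $\sum_jm_j+\varepsilon T$ drivers. In both cases

$$
J(S,R)\le20\kappa^3N^4\,(245\kappa^2N^4E)^k .
$$

The expected number of matrix operations is polynomial in $N$ and $k$.

*Proof.* By Lemma 1(a), the quadratic form of $W_{S^*}$ is at least $\|\xi\|^2/(\kappa E)$ on a subspace of dimension $T$. This subspace meets the range of $P$ in dimension at least $T-u$. So Lemma 3 applies in every round.

Round $j$ multiplies $T-u$ by at most $M/(M+m_j)$. Apply Lemma 4 with $\mu=1/(49\kappa N^4E)$, starting from $\lambda=1$. After $k$ rounds we have $T-u\le\varepsilon T$, and $W_S$ has $u$ eigenvalues at least $\lambda_k=(245\kappa^2N^4E)^{-k}$.

Now consider step 3. Since $\|A\|/\kappa\le1/(2e)$, we have $\|\Phi-I\|\le1/2$. Hence $\Phi^{\mathrm T}P\Phi$ has $N-u\ge T-u$ eigenvalues at least $1/4$. The selected set $S'$, with input matrix $B'$, satisfies $B'^{\mathrm T}\Phi^{\mathrm T}P\Phi B'\succeq I/(4N^2)$.

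Cauchy–Schwarz on $[0,1/\kappa]$ gives $W_{S'}\succeq\kappa^{-1}\Phi B'B'^{\mathrm T}\Phi^{\mathrm T}$. Thus $PW_{S'}P$ has $T-u$ eigenvalues at least $1/(4\kappa N^2)$. By Lemma 4 the final Gramian has $T$ eigenvalues at least $\lambda_k/(20\kappa^2N^2)$. Lemma 1(b) and (1) give the cost bound in both cases. ∎

**Remark 2.** For instances as in Section 2.2 and fixed $k$, PLS is also polynomial in the bit model. The proof uses only lower bounds on eigenvalues and quadratic forms, all of size at least $(NE)^{-O(k)}$. The Gramians, eigendecompositions and sampling probabilities can be computed with far smaller backward error using polynomially many bits. Such errors change each bound by at most a constant factor.

**Corollary 1.** For every integer $k\ge1$ there is a $\big((k+1)L^{1/(k+1)},\,0,\,k\big)$-algorithm, where $L=T/M$.

*Proof.* Take $m_j=\lfloor M(L^{1/(k+1)}-1)\rfloor+1$. Each $m_j$ is at most $ML^{1/(k+1)}$, and so is $\varepsilon T$. ∎

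## 4. Hardness of the Minimum-cost Sufficient Control Problem

We build networks whose controlled nodes lie in $k+1$ layers. A driver acts weakly, with strength $\theta$, on one node of layer $j$, and strongly on layer $j+1$. A satisfying labeling cancels the strong parts, so every node is reached with strength $\theta$. Without such a labeling, each strong part must be cancelled through the next layer. Most of layer 0 is then reached only with strength about $\theta^{k+1}$.

### 4.1. Converting Label Cover into a Network

The parameters are positive integers $k,D,r,g$, a rational $b\ge1$, and a number $0<\theta<1$.

**Types.** Put $\ell=(12Dr)^2$. Take the instance of Lemma 2 with $\delta=\ell^{-4}$ and $|X_0|=D|Y_0|$. Let

$$
p_j=\frac{b^j}{1+b+\dots+b^k},\qquad 0\le j\le k.
$$

Split a finite set $\Omega$ into parts $\Omega_0,\dots,\Omega_k$ with these proportions. Choose a set $\mathcal P\subseteq\Omega^r$ of *patterns* in which each coordinate is uniformly distributed.

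Take one disjoint copy of the label cover instance for each $\omega\in\mathcal P$. The union has sides $X,Y$ and $n=|X|+|Y|$ vertices. In *round* $s\in\{1,\dots,r\}$, the vertices of copy $\omega$ have *type* $j$ if $\omega_s\in\Omega_j$. The left vertices of type $j$ form the layer $X_{s,j}$, of size $p_j|X|$.

**Keys.** A *label node* is a pair $(v,\sigma)\in(X\cup Y)\times\Sigma$. In each round, every $x\in X$ independently picks a uniformly random incident edge $e=xy$. In that round the *key* of $(x,\sigma)$ is $(y,\pi_e(\sigma))$. The key of $(y,\sigma)$, for $y\in Y$, is $(y,\sigma)$ itself.

**Nodes.** The network contains the label nodes and, for every round, $g$ *channels*. Each channel is a copy of the set $X$. The *rooted* network has one further node $o$. Let $N$ be the total number of nodes, and number the keys by distinct integers in $\{1,\dots,N\}$.

**Weights.** Let $i=(v,\sigma)$ have type $j$ and key number $\chi$ in round $s$. If $j<k$, let $a_{s,\chi}\in\mathbb R^X$ be supported on $X_{s,j+1}$, with entries $1,\chi/N,(\chi/N)^2,\dots$ in a fixed order. If $j=k$, let $a_{s,\chi}=0$. Define

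$$
w_{i,s}=\begin{cases}a_{s,\chi}+\theta e_v,&v\in X,\\ a_{s,\chi},&v\in Y.\end{cases}
$$

The links from $i$ to each channel of round $s$ have weight vector $w_{i,s}/(2N)$. The root, if present, has a link of weight $1/(2N)$ to every label node.

All nodes of a channel $c$ have a self-loop of weight $\lambda_c$. Label node $i$ has a self-loop of weight $\lambda_i$, and the root has one of weight $\lambda_o$. These are distinct numbers from $\{-1/(2N),-2/(2N),\dots,-1/2\}$. The diagonal and off-diagonal parts of $A$ each have norm at most $1/2$, so $\|A\|\le1$.

### 4.2. Control Cost of the Converted Network

Fix a driver set $S$. In a given round, a vertex *holds* the keys of its label nodes that belong to $S$.

- A left vertex is *spoiled* if it holds a key that another vertex also holds. Let $f_s$ be the number of spoiled vertices in round $s$.
- A round is *overloaded* if, for some $j<k$, the set $S$ contains more than $p_{j+1}|X|$ label nodes of type $j$.

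Put

$$
\Delta(S)=\sum_{s\text{ not overloaded}}\big(p_0|X|-f_s-1\big).
$$

Set $(M,T)=(n,\,gr|X|)$ for the unrooted network, and $(M,T)=(n+1,\,N)$ for the rooted one.

**Lemma 5.** Fix $k$ and $\gamma<k+1$. One can choose $\theta$ and $E\ge1$, each with $N^{O(1)}$ bits, such that the following hold.

(a) If the label cover instance has value 1, then $M$ drivers control $T$ nodes at cost at most $E$.

(b) Whatever the value, $J(S,R)\le2^NE^\gamma$ implies $T-|R|\ge g\Delta(S)-|S|$.

*Proof.* See Appendix B. ∎

**Lemma 6.** There is an absolute integer constant $C$ such that the following hold for every $\beta\ge1$.

(a) Suppose the value is at most $\ell^{-4}$. With probability at least $0.99$, every $S$ with $|S|\le\beta n$ satisfies $\sum_sf_s\le C\beta n$.

(b) If $\mathcal P=\Omega^r$ and $b=(1+1/D)^2\beta$, then every $S$ with $|S|\le\beta n$ overloads at most $CD^2\ln(2Dr)/p_0$ rounds.

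*Proof.* See Appendix C. ∎

In the setting of Lemma 6(b) we have $n\ge2^r$. Put $C_1=C+2$, and suppose the formula is unsatisfiable. With probability at least $0.99$, all $S,R$ with $|S|\le\beta n$ and $J(S,R)\le2^NE^\gamma$ then satisfy

$$
T-|R|\ \ge\ g\Big[p_0r|X|-C_1\big(\beta+D^2\ln(2Dr)\big)n\Big]. \tag{2}
$$

### 4.3. Lower Bounds

In each proof below, a satisfiable formula yields a valid instance by Lemma 5(a). We show that an unsatisfiable formula yields, with probability at least $0.99$, a network with no acceptable output even at cost $2^NE^\gamma$. A cost at most $N^{O(1)}E^\gamma$ can be distinguished from one above $2^NE^\gamma$ in polynomial time. Running the supposed algorithm with a clock and checking its output therefore decides 3SAT.

**Theorem 2.** There is an absolute constant $c_1>0$ with the following property. Let $k\ge1$ and $\gamma<k+1$, and let $L,\beta$ be positive integers with

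$$
\ln(4L)\le\beta\le c_1L^{1/(k+1)}.
$$

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(\beta,0,\gamma)$-algorithm for instances with $T=LM$.

*Proof.* Use the unrooted network with $D=g=1$, $r=2L$, $b=4\beta$ and $\mathcal P=\Omega^r$. Then $M=n=2|X|$ and $T=LM$. Since $p_0\ge1/(2b^k)$, inequality (2) gives

$$
T-|R|\ge n\Big[\frac{L}{2(4\beta)^k}-2C_1\beta\Big].
$$

This is positive when $L>C_1(4\beta)^{k+1}$, which holds for $c_1=1/(5C_1)$. ∎

For fixed $\gamma\ge1$ and all large integers $L$, Corollary 1 and Theorem 2 place the best driver ratio between

$$
\lfloor c_1L^{1/(k+1)}\rfloor\quad\text{and}\quad(k+1)L^{1/(k+1)},\qquad k=\lfloor\gamma\rfloor .
$$

Its order is $\sqrt L$ for $1\le\gamma<2$, then $L^{1/3}$ for $2\le\gamma<3$, and so on.

**Theorem 3.** Let $k\ge1$, $\gamma<k+1$, $\beta\ge1$ and

$$
0\le\varepsilon<\frac1{1+\beta+\dots+\beta^k}.
$$

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(\beta,\varepsilon,\gamma)$-algorithm, even for instances with $T=N$.

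*Proof.* Choose a rational $\beta'>\beta$ and an integer $D$ such that $b=(1+1/D)^2\beta'$ gives $p_0>\varepsilon$. Use the rooted network with $\mathcal P=\Omega^r$ and $g=|\Sigma|$. Then

$$
T=N=g\,(r|X|+n)+1,\qquad n\le2|X|.
$$

For a large constant $r$ we have $\beta M=\beta(n+1)\le\beta'n$. Apply (2) with $\beta'$ in place of $\beta$. It gives $(T-|R|)/T\ge p_0-O((\ln r)/r)$, where the implied constant depends only on $\beta'$ and $D$. For large $r$ this exceeds $\varepsilon$. ∎

**Theorem 4.** Fix $\gamma\ge1$ and $0<\rho<1$. Unless every problem in NP has a bounded-error randomized algorithm running in time $2^{(\log\nu)^{O(1)}}$ on inputs of size $\nu$, there is no $\big(2^{(\log N)^{1-\rho}},0,\gamma\big)$-algorithm for instances with $T=N$.

*Proof.* Let $k=\lfloor\gamma\rfloor$ and let $\beta\ge2$ be an integer. Use the rooted network with

$$
D=g=1,\qquad b=4k\beta,\qquad |\Omega_j|=b^j,\qquad r=8(C+2)\beta|\Omega|.
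$$

Identify $\Omega$ with a cyclic group, and take only the patterns $(\omega+1,\dots,\omega+r)$ for $\omega\in\Omega$.

Let $|S|\le\beta n=2\beta|X|$. Each vertex has type $j$ in exactly $p_jr$ rounds. So, averaged over the rounds, $S$ has at most $2\beta p_j|X|=p_{j+1}|X|/(2k)$ label nodes of type $j$. By Markov's inequality at most half of the rounds are overloaded. Since $p_0|X|=|X_0|\ge2$, Lemma 6(a) gives, for an unsatisfiable formula,

$$
\Delta(S)\ge\frac{r|X|}{4|\Omega|}-2C\beta|X|=4\beta|X|>|S|.
$$

By Lemma 5(b), no $\beta n$ drivers control all nodes at cost $2^NE^\gamma$. Note that $\beta n\ge\beta M/2$.

The numbers $|\Omega|,r,\ell$ are polynomial in $\beta$, so the reduction has size and running time $\nu^{O(\log\beta)}$. Take $\log_2\beta=\lceil\log_2\nu\rceil^t$, where the integer $t$ satisfies $(t+1)(1-\rho)<t$. Then $N$ is quasi-polynomial in $\nu$, and $2^{(\log N)^{1-\rho}}\le\beta/2$ for large $\nu$. ∎

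### 4.4. Optimal Cost Exponents

**Corollary 2.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\beta\ge1$, let $k\ge2$ be an integer, and suppose that

$$
(1+\beta/k)^{-k}<\varepsilon<\frac1{1+\beta+\dots+\beta^{k-1}}.
$$

Then a $(\beta,\varepsilon,\gamma)$-algorithm exists if and only if $\gamma\ge k$. The existence statement needs only the first inequality, and holds for $k=1$ too.

*Proof.* Necessity is Theorem 3 with $k-1$ in place of $k$. For existence, use Theorem 1 without step 3, with $m_j=\lfloor\beta M/k\rfloor$. This works once $M$ exceeds a constant. For smaller $M$, try all sets of $M$ drivers and use Lemma 1. If $\beta M\ge N$, drive every node and use Lemma 1. ∎

For $\varepsilon=\beta^{-\alpha}$, with $\alpha>1$ not an integer and $\beta$ large, the optimal exponent is therefore exactly $\lceil\alpha\rceil$.

The case $\beta=1$ concerns majorities. Suppose $M$ drivers can control the whole network at cost $E$. With $M$ drivers, PLS controls half of the nodes at cost $N^{O(1)}E$. For every fixed fraction strictly between $1/2$ and $5/9$, the optimal exponent is 2.

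**Remark 3.** Every node of the rooted networks has a self-loop, and the whole network is reachable from the root. One driver therefore makes them structurally controllable. The obstruction in Theorems 3 and 4 cannot be seen from the number of controllers given by path covers.

## 5. Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the approximability of the number of drivers in minimum-cost sufficient control, up to a constant factor, for each fixed cost exponent and large $T/M$. The order of the optimal ratio changes only at integer exponents. We also found the optimal exponent in explicit ranges of partial control.

These are worst-case results. The hard networks are directed and use exponentially small weights, and we have not optimized the running time of PLS. It remains open to remove the factor $O(k)$ between the bounds, to find the exact order for $T=N$, and to treat undirected networks.

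## References

1. C.-T. Lin, Structural controllability, IEEE Trans. Autom. Control 19 (1974).
2. Y.-Y. Liu, J.-J. Slotine, A.-L. Barabási, Controllability of complex networks, Nature 473 (2011).
3. G. Yan et al., Spectrum of controlling and observing complex networks, Nat. Phys. 11 (2015).
4. I. Klickstein, A. Shirin, F. Sorrentino, Energy scaling of targeted optimal control of complex networks, Nat. Commun. 8 (2017).
5. X. Li, G. Li, L. Gao, B. Li, G. Xiao, Sufficient control of complex networks, arXiv:2303.05772.
6. A. Olshevsky, Minimal controllability problems, IEEE Trans. Control Netw. Syst. 1 (2014).
7. T. Summers, F. Cortesi, J. Lygeros, On submodularity and controllability in complex dynamical networks, IEEE Trans. Control Netw. Syst. 3 (2016).
8. V. Tzoumas, M. A. Rahimian, G. J. Pappas, A. Jadbabaie, Minimal actuator placement with bounds on control effort, IEEE Trans. Control Netw. Syst. 3 (2016).
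9. G. Sagnol, Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental design, arXiv:1007.4152.
10. A. Olshevsky, On (non)supermodularity of average control energy, arXiv:1609.08706.
11. B. Guo, O. Karaca, T. Summers, M. Kamgarpour, Actuator placement under structural controllability using forward and reverse greedy algorithms, arXiv:1912.05149.
12. M. Dereziński, F. Liang, M. W. Mahoney, Bayesian experimental design using regularized determinantal point processes, arXiv:1906.04133.
13. A. Jadbabaie, A. Olshevsky, G. J. Pappas, V. Tzoumas, Minimal reachability is hard to approximate, IEEE Trans. Autom. Control 64 (2019).
14. L. Ye, N. Woodford, S. Roy, S. Sundaram, On the complexity and approximability of optimal sensor selection and attack for Kalman filtering, IEEE Trans. Autom. Control 66 (2021).
15. A. Vetta, Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions, FOCS 2002.
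16. A. Blum, M. Hajiaghayi, K. Ligett, A. Roth, Regret minimization and the price of total anarchy, STOC 2008.
17. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).
18. A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling, Theory Comput. 2 (2006).
19. A. Chakrabarti, A. Wirth, Incidence geometries and the pass complexity of semi-streaming set cover, SODA 2016.
20. S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. Syst. Sci. 54 (1997).
21. E. Lee, P. Manurangsi, Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs, ITCS 2024.
22. H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013).
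23. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).
24. R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).
25. U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998).
26. Y. Freund, R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, J. Comput. Syst. Sci. 55 (1997).

## Appendix A. Proof of Lemma 3

Let $O$ index the promised sum, and put $\eta=7N^2$ and $H_S=\sum_{i\in S}H_i$. Define

$$
F(S)=\operatorname{tr}\big[\eta H_S(I+\eta H_S)^{-1}\big].
$$

This function is increasing in $S$ and takes values in $[0,N]$. Also $F(O)\ge d-N/\eta$.

For $i\notin S$ define the leverage score

$$
h(i\mid S)=\operatorname{tr}\big[\eta H_i(I+\eta H_S+\eta H_i)^{-1}\big]\in[0,N],
$$

and put $h(i\mid S)=0$ for $i\in S$. Split the first factor in $F(O\cup S)$ into $\eta H_S$ and the terms $\eta H_i$ with $i\in O\setminus S$. Since inversion reverses the semidefinite order,

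$$
F(O)\le F(O\cup S)\le F(S)+\sum_{i\in O}h(i\mid S). \tag{A.1}
$$

Draw $i_1,\dots,i_m$ independently from a distribution $q$. Let $S=\{i_1,\dots,i_m\}$ and $S'=\{i_1,\dots,i_{m-1}\}$. We have $F(S)=\sum_{i\in S}h(i\mid S\setminus\{i\})$. This is at least $\sum_jh(i_j\mid\{i_l:l\ne j\})$, because repeated indices contribute zero to the latter sum. By symmetry,

$$
\mathbb E F(S)\ge m\,\mathbb E\sum_iq(i)\,h(i\mid S'). \tag{A.2}
$$

Repeat this experiment for $t=1,\dots,\tau$, where $\tau=\lceil16N^2\eta^2\ln N\rceil$, with the exponential weights [26]

$$
q_t(i)\propto\exp\Big(\frac1N\sqrt{\frac{\ln N}{\tau}}\sum_{t'<t}h(i\mid S'_{t'})\Big).
$$

Applying $e^z\le1+z+z^2$, valid for $0\le z\le1$, to the sum of the weights gives the usual regret bound

$$
\sum_t\sum_iq_t(i)h(i\mid S'_t)\ge\max_i\sum_th(i\mid S'_t)-2N\sqrt{\tau\ln N}.
$$

The maximum is at least $1/M$ times the sum over $i\in O$. Let $\bar F=\tau^{-1}\sum_t\mathbb EF(S_t)$. By (A.1), (A.2) and $F(S'_t)\le F(S_t)$,

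$$
\bar F\ge\frac mM\big(F(O)-\bar F\big)-\frac1{2\eta},
\qquad\text{so}\qquad
\bar F\ge\frac{m}{m+M}F(O)-\frac N{2\eta}.
$$

Since $0\le F\le N$, with probability at least $1/(2\eta)$ some $S_t$ satisfies

$$
F(S_t)\ge\frac{md}{m+M}-\frac{2N}\eta .
$$

Each eigenvalue of $H_{S_t}$ contributes at most 1 to $F(S_t)$, and those below $\eta^{-2}$ contribute at most $N/\eta$ in total. So at least $md/(m+M)-3N/\eta$ eigenvalues are at least $\eta^{-2}$. This count is an integer and $3N/\eta<1/(m+M)$, so it is at least $\lceil md/(m+M)\rceil$.

Success can be checked, and $O(\eta)$ repetitions suffice in expectation. ∎

## Appendix B. Proof of Lemma 5

Let $\Gamma=2^{N^{c_2}}$ for a sufficiently large absolute integer constant $c_2$. It does not depend on $\theta$.

**Left eigenvectors.** Let $c$ be a channel of round $s$ and let $z\in\mathbb R^X$. Define $\hat z\in\mathbb R^N$ to equal $z$ on $c$ and zero on the other channels, with

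$$
\hat z(i)=\frac{\langle z,w_{i,s}\rangle}{2N(\lambda_c-\lambda_i)}\quad\text{for label nodes }i,
\qquad
\hat z(o)=\frac{\sum_i\hat z(i)}{2N(\lambda_c-\lambda_o)}.
$$

Then $A^{\mathrm T}\hat z=\lambda_c\hat z$. The remaining eigenvectors are $\hat e_i=e_i+e_o/(2N(\lambda_i-\lambda_o))$ and $e_o$. Root coordinates are omitted in the unrooted network. All the denominators have absolute value between 1 and $N$.

These vectors give a triangular change of basis. Every $\xi\in\mathbb R^N$ can thus be written as

$$
\xi=\sum_c\hat z_c+\sum_i\alpha_i\hat e_i+\alpha_oe_o=\sum_\lambda\xi_\lambda,
$$

where $z_c$ is the restriction of $\xi$ to channel $c$ and $A^{\mathrm T}\xi_\lambda=\lambda\xi_\lambda$. We have

$$
\xi^{\mathrm T}W_S\xi=\sum_{i\in S}\int_0^1\Big(\sum_\lambda e^{\lambda t}\xi_\lambda(i)\Big)^2dt .
$$

It follows that

$$
N^{-O(N)}\sum_{i\in S}\sum_\lambda\xi_\lambda(i)^2\ \le\ \xi^{\mathrm T}W_S\xi\ \le\ N\sum_{i\in S}\sum_\lambda\xi_\lambda(i)^2 . \tag{B.1}
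$$

The upper bound is Cauchy–Schwarz. For the lower bound, the inner sum is a polynomial of degree at most $N$ in $e^{-t/(2N)}$, and this variable covers the interval $[1-1/(4N),1]$. Expand in the orthonormal Legendre polynomials of that interval, whose coefficients are at most $N^{O(N)}$ in absolute value.

**Part (a).** Let $S$ consist of the $n$ label nodes of a satisfying labeling, and the root if present.

If $x$ has type $k$ in round $s$, the vector $w_{i,s}$ of its label node is $\theta e_x$. Otherwise, its label node has the same key as that of the right vertex it picked, so their two vectors differ by $\theta e_x$. Hence, for every channel $c$ of round $s$,

$$
\sum_{i\in S\setminus\{o\}}\langle z_c,w_{i,s}\rangle^2\ge\frac{\theta^2\|z_c\|^2}{2N}.
$$

By (B.1), $\xi^{\mathrm T}W_S\xi\ge N^{-O(N)}\theta^2\sum_c\|z_c\|^2$. This bounds the Gramian from below on the channel nodes.

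If the root is present, its terms in (B.1) also include $\alpha_o^2$ and at least $\alpha_i^2/N^2$ for every $i$. Since $\|\xi\|^2\le N^{O(1)}\big(\sum_c\|z_c\|^2+\sum_i\alpha_i^2+\alpha_o^2\big)$, we get $W_S\succeq N^{-O(N)}\theta^2I$.

In both cases (1) shows that the cost is at most $E:=\Gamma\theta^{-2}$.

**Part (b).** Let $c$ be a channel of a round $s$ that is not overloaded. We extend each $z^{0}\in\mathbb R^{X_{s,0}}$ linearly to a vector $z=(z^{0},\dots,z^{k})\in\mathbb R^X$, one layer at a time. Given $z^{j}$ with $j<k$, we require, for every key $\chi$ held by a vertex of type $j$,

$$
\langle a_{s,\chi},z^{j+1}\rangle=
\begin{cases}
-\theta z^{j}(x),&\text{if $\chi$ is held by an unspoiled left vertex $x$},\\
0,&\text{otherwise}.
\end{cases}
$$

This is well defined, because no other vertex holds a key of an unspoiled vertex. The conditions prescribe the values of a polynomial, with coefficient vector $z^{j+1}$, at no more than $|X_{s,j+1}|$ distinct points $\chi/N$. Lagrange interpolation gives a solution that is linear in $z^{j}$ and satisfies $\|z^{j+1}\|\le\Gamma\theta\|z^{j}\|$.

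Now impose the following linear conditions on $z^{0}$:

- $z(x)=0$ for every spoiled vertex $x$;
- $z$ vanishes at every driver inside channel $c$;
- $\hat z(o)=0$, if there is a root.

The resulting space $Z_c$ of vectors $z$ has dimension at least $p_0|X|-f_s-1-|S\cap c|$.

Let $z\in Z_c$ and let $i\in S$ be a label node of type less than $k$. Then $\langle z,w_{i,s}\rangle=0$. For an unspoiled left vertex the two terms cancel. For a spoiled vertex or a right vertex every term is zero. If $i$ has type $k$, then

$$
|\langle z,w_{i,s}\rangle|\le\theta\|z^{k}\|\le\Gamma^k\theta^{k+1}\|z\|.
$$

Moreover $\hat z$ vanishes at every driver that is not a label node.

Let $Z$ be the direct sum of the spaces $\{\hat z:z\in Z_c\}$. In the unrooted network, also include the eigenvectors $e_i$ of the label nodes outside $S$, which vanish on $S$. That network has exactly $N-T$ label nodes. In both networks, therefore,

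$$
\dim Z\ge N-T+g\Delta(S)-|S|.
$$

By (B.1) and $\sum_c\|z_c\|^2\le\|\xi\|^2$, every $\xi\in Z$ satisfies

$$
\xi^{\mathrm T}W_S\xi\le N^2\Gamma^{2k}\theta^{2k+2}\|\xi\|^2 .
$$

Suppose $T-|R|<g\Delta(S)-|S|$. Then $\dim Z+|R|>N$, so some nonzero $\xi\in Z$ is supported on $R$. By (1),

$$
J(S,R)\ge\Gamma^{-2k-1}\theta^{-2k-2}=\Gamma^{-3k-2}E^{k+1}.
$$

Choose $\theta=\Gamma^{-Q}$, where the positive integer $Q$ satisfies $(2Q+1)(k+1-\gamma)\ge3k+3$. Then $E=\Gamma^{2Q+1}$ and $J(S,R)\ge\Gamma E^\gamma>2^NE^\gamma$. ∎

## Appendix C. Proof of Lemma 6

**Part (a).** Put $K=\lfloor\beta n\rfloor\ge n$. Fix a set $S$ of at most $K$ label nodes before the edges are picked. Call a vertex *heavy* if more than $\ell$ of its label nodes lie in $S$, and *light* otherwise. There are at most $K/\ell$ heavy vertices.

For a key $\chi=(y,\sigma)$, let $\phi(\chi)$ be the expected number of light left vertices holding it in one round. Let $\psi(\chi)=\phi(\chi)+1$ if $y$ is light and $(y,\sigma)\in S$, and let $\psi(\chi)=\phi(\chi)$ otherwise. By biregularity, each right vertex is picked $D$ times per round in expectation. Hence $\sum_\sigma\psi(y,\sigma)\le(D+1)\ell$.

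Label the vertices independently at random. Give each light left vertex each of its labels in $S$ with probability at least $1/\ell$. Give $y$ the label $\sigma$ with probability at least $\psi(y,\sigma)/((D+1)\ell)$. The expected fraction of satisfied edges is at most the value, so

$$
\frac{\sum_\chi\phi(\chi)\psi(\chi)}{(D+1)\ell^2|X|}\le\ell^{-4}. \tag{C.1}
$$

Call a key *popular* if $\psi(\chi)\ge1/\ell$.

In each round, order the right vertices first, then the heavy left vertices, and then the light left vertices in a fixed order. Reveal the picked edges in this order. Let $\mathcal Z$ count, over all rounds, the light left vertices that share a key with an earlier vertex.

Such a vertex falls into one of three cases. For each case we bound the sum of the conditional probabilities over one round, for every outcome.

1. It picks a right vertex that is heavy or was picked by a heavy vertex. There are at most $K/\ell$ such right vertices, so the sum is at most $DK/\ell$.
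2. It holds a popular key. This covers sharing a key with a light right vertex. By (C.1) the sum is at most $\ell\sum_\chi\phi(\chi)\psi(\chi)\le(D+1)K/\ell$.
3. It holds an unpopular key that is already held. At most $K$ keys are held in the round, and each unpopular key has $\phi(\chi)<1/\ell$. So the sum is at most $K/\ell$.

Over all rounds the conditional probabilities thus sum to at most $\mu=2(D+1)rK/\ell$. The exponential supermartingale bound gives $\mathbb E\,t^{\mathcal Z}\le e^{(t-1)\mu}$ for $t\ge1$. Hence $\Pr(\mathcal Z\ge z)\le(e\mu/z)^z$ for $z\ge\mu$.

Take $z=(8c_0+4)K$. By the choice of $\ell$ we have $e\mu/z\le\ell^{-1/2}$, so this probability is at most $\ell^{-(4c_0+2)K}$. The same bound holds when the order of the light left vertices is reversed. Every spoiled light vertex is counted in at least one of the two orders.

There are at most $(e|\Sigma|)^K\le(e\ell^{4c_0})^K$ sets $S$. The total failure probability is therefore at most $2(e/\ell^2)^K<0.01$. Heavy vertices contribute at most $rK/\ell\le K$ to $\sum_sf_s$. Outside the failure event, every $S$ thus has $\sum_sf_s\le(16c_0+9)K$.

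**Part (b).** Let $N_\omega$ be the number of label nodes of $S$ in copy $\omega$. Define a probability distribution on $\Omega^r$ by

$$
q(\omega)=\frac1{\beta n}\Big(N_\omega+\frac{\beta n-\sum_{\omega'}N_{\omega'}}{|\Omega|^r}\Big).
$$

Each copy has $|\Sigma|n/|\Omega|^r$ label nodes, so $q(\omega)\le2|\Sigma|/|\Omega|^r$. Let $q_s$ be the $s$-th marginal of $q$. By subadditivity of entropy,

$$
\sum_{s=1}^r\mathrm{KL}(q_s\,\|\,\text{uniform})\le\mathrm{KL}(q\,\|\,\text{uniform})\le\ln(2|\Sigma|).
$$

Suppose round $s$ is overloaded in type $j$. Since $n=(1+1/D)|X|$,

$$
q_s(\Omega_j)>\frac{p_{j+1}|X|}{\beta n}=\Big(1+\frac1D\Big)p_j .
$$

Passing to the event $\Omega_j$ can only decrease relative entropy. Hence

$$
\mathrm{KL}(q_s\,\|\,\text{uniform})\ge p_j\Big[\Big(1+\frac1D\Big)\ln\Big(1+\frac1D\Big)-\frac1D\Big]\ge\frac{p_0}{3D^2}.
$$

So at most $3D^2\ln(2|\Sigma|)/p_0$ rounds are overloaded. Finally, $|\Sigma|\le(12Dr)^{8c_0}$ gives $\ln(2|\Sigma|)=O(\ln(2Dr))$. ∎
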